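\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Price of Differential Privacy in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) for personalized services must protect the trajectories it learns from, and it must serve users who want different things. Private algorithms for linear Markov decision processes (MDPs) occasionally publish noisy statistics for a common reward, from which each user computes her actions. We prove that this design has no efficient extension to users with their own rewards. Assume that learning parity with noise (LPN) or learning with errors (LWE) is hard. Then, even with two actions and horizon two, no polynomial-time differentially private algorithm performs reward-free exploration in linear MDPs. Moreover, every polynomial-time private learner that publishes $U\le K/4$ times in $K=\mathrm{poly}(d)$ episodes has regret at least $K/(d^{c}\sqrt U)$, for any fixed $c>0$. The obstacle is purely computational. With $A$ actions, an inefficient $\epsilon$-private learner attains regret $\tilde O(d^{7/2}H^3\sqrt{AK/\epsilon})$ with $O(dH\log K)$ publications, and it becomes efficient if privacy is dropped or the reward is fixed in advance. Our argument also shows that privately releasing parities, halfspaces and, under sparse LPN, marginals is hard for every efficiently evaluable form of output. To our knowledge, such hardness was previously known only for restricted mechanisms or for queries that run a decryption algorithm.
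\end{abstract}

\section{Introduction}
Consider a service that recommends treatments over several weeks. Its users respond to treatment according to shared dynamics, but they weigh the outcomes differently. One cares about recovery time, another about side effects, and a third about cost. The service should learn the dynamics once and use them for everyone, without exposing any patient's history.

Differential privacy (DP) \citep{dmns} and its joint variant (JDP) \citep{kearns,vietri} formalize the last requirement. The usual way to obtain JDP is a \emph{billboard} \citep{hsu}: the learner publishes private statistics, and each user turns them into actions. For linear MDPs, \citet{luyo} and \citet{ngo} do this with least-squares value iteration and infrequent updates. \citet{sahu} applies the same design to the minimax optimal algorithm of \citet{he}, and suggests that privacy is nearly free for personalized decision making.

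The statistics that these algorithms publish have the form $\sum_i\phi(s_i,a_i)V(s_i')$. They depend on a value function $V$, and hence on the reward, so a new reward sends the learner back to the raw data. Without privacy this is harmless. The data can simply be handed out, and reward-free exploration takes polynomial time \citep{wang,wagenmaker}. We ask whether an efficient learner can publish a private substitute for the data. We show that a substitute exists and that it cannot be computed efficiently.

\textbf{Our contributions}. The lower bounds assume only polynomial hardness of LPN, LWE or sparse LPN.
\begin{itemize}
\item Private reward-free exploration in linear MDPs has no polynomial-time algorithm, even for $A=H=2$, $\epsilon=O(\log d)$ and $\delta=1/(4K)$ (Theorem~\ref{thm:rf}).
\item When users have their own rewards, an efficient billboard learner with $U$ publications has regret essentially $K/\sqrt U$ or more. Logarithmically many updates therefore force almost linear regret (Theorem~\ref{thm:regret}).
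\item Parities, halfspaces and marginals cannot be released privately in polynomial time, whatever data structure is used (Theorem~\ref{thm:release}).
\item Neither RL problem is hard statistically. One exponential-time algorithm solves both under pure DP (Theorems~\ref{thm:privacy} and~\ref{thm:upper}).
\end{itemize}

\subsection{Related work}
\textbf{Tabular and linear mixture MDPs}: Private algorithms in these models release noisy counts \citep{vietri,qiao} or noisy statistics for a finite-dimensional model parameter \citep{zhou22}. The release defines an estimated model, in which anyone can plan for any reward. A linear MDP has no such low-dimensional parameter.

\textbf{Linear MDPs}: For a common reward, \citet{luyo} obtain regret $\tilde O(K^{3/5})$ under JDP. \citet{ngo} and \citet{sahu} state $\tilde O(\sqrt K)$ bounds. \citet{hezhou} report gaps in those two analyses, and we use neither. Regret with user-specific rewards was studied without privacy by \citet{wu}. Computational lower bounds are known for richer models, where even non-private learning is hard \citep{kane,golowich}. In our setting privacy itself creates the hardness.

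\textbf{Hardness of private data release}: Generating private \emph{synthetic data} is hard even for two-way marginals \citep{uv}, although these queries are easy to answer in other formats. \citet{ghru} give lower bounds for statistical query algorithms. For unrestricted mechanisms and outputs, hardness has come from traitor tracing \citep{dnrrv,ullman,kmuz,kmuw}, where a query decrypts a ciphertext using the record as a key. Whether natural families such as marginals are hard is a long-standing question; see \citet{vadhan}, and \citet{tuv} for subexponential algorithms. We borrow two ideas from this literature. One is the hybrid argument over users \citep{bsw}. The other is the observation of \citet{kmuz,kmuw} that attacking a published summary requires security against only a bounded number of queries. Our new step is to compare data in which one query is planted with data in which very many are.

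\section{Problem Setup}
\textbf{Linear MDP \citep{jin}}. An episodic MDP has $A$ actions, horizon $H$, a fixed initial state $s_1$ and transition kernels $\PP_h$. It is linear if $\PP_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}$ for a known feature map $\phi$ into $\mathbb R^d$ and unknown vector measures $\mu_h$. We require $\|\phi\|_2\le1$ and $\|\int V\,d\mu_h\|_2\le\sqrt d\,\sup|V|$. A \emph{goal} is a tuple $\theta=(\theta_1,\dots,\theta_H)$ with $\|\theta_h\|_2\le\sqrt d$ whose rewards $r_h=\ip{\phi}{\theta_h}$ lie in $[0,1]$. We write $V_h^{\pi,\theta}$ for the value of a policy $\pi$, and $V_h^{*,\theta},Q_h^{*,\theta}$ for the optimal values. The notation $[\cdot]_{[a,b]}$ means clipping to $[a,b]$.

\textbf{Users and planners}. A user consists of a goal and a table that gives her next state after each sequence of actions \citep{vietri}. In an MDP, the tables are independent draws that reproduce its transitions. A \emph{planner} $\Pi$ is a possibly randomized map from a goal, a stage and a state to an action. It assigns a policy $\Pi(\theta)$ to each goal.

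\textbf{Reward-free exploration}. The learner chooses actions for $K$ users and then outputs a planner. It is \emph{$\alpha$-accurate} if, in every linear MDP, with probability at least $0.9$ we have $V_1^{*,\theta}(s_1)-V_1^{\Pi(\theta),\theta}(s_1)\le\alpha$ for all goals $\theta$.

\textbf{Regret with personal goals}. A \emph{billboard learner} publishes a planner before the first episode and may replace it between episodes. User $k$ runs the current planner $\Pi_k$ on her goal $\theta^k$. The learner then sees her goal and trajectory. The goals form an arbitrary fixed sequence, and
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\Big[V_1^{*,\theta^k}(s_1)-V_1^{\Pi_k(\theta^k),\theta^k}(s_1)\Big].
\]

\subsection{Differential Privacy}
\begin{definition}[DP and JDP]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all events $E$ and all inputs $X,X'$ that differ in one entry. A reward-free learner is $(\epsilon,\delta)$-JDP if, when one user is replaced, this inequality holds jointly for its planner and the actions of the other users. A billboard learner is $(\epsilon,\delta)$-private if its sequence of publications, with their times, is $(\epsilon,\delta)$-DP.
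\end{definition}

Integrating the inequality gives $\E f(\mathcal M(X))\le e^\epsilon\E f(\mathcal M(X'))+\delta$ for every $f$ with values in $[0,1]$. The next two lemmas are used only in the upper bound.

\begin{lemma}[{\citealp[Theorems 3.6 and 3.23]{dr}}]\label{lem:basic}
Adding independent $\Lap(\Delta/\epsilon)$ noise to the coordinates of a statistic of $\ell_1$-sensitivity $\Delta$ is $(\epsilon,0)$-DP. For statistics $G_1,G_2,\dots$ of sensitivity $\Delta$ and a threshold $T$, it is $(\epsilon,0)$-DP to report the first $t$, if any, with $G_t+N_t\ge T+N_0$. Here $N_0\sim\Lap(2\Delta/\epsilon)$ and $N_t\sim\Lap(4\Delta/\epsilon)$ are independent.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1.1]{fitz}}]\label{lem:fitz}
Let $\mathcal Q$ be a finite family of functions from a finite set $\mathcal Y$ to $[-1,1]$. For all $n\ge1$ and $\epsilon>0$, some $(\epsilon,0)$-DP mechanism on $\mathcal Y^n$ estimates their empirical averages with expected maximum error at most $129e\sqrt{\log(2|\mathcal Y|)\log(2|\mathcal Q|)/(\epsilon n)}$.
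\end{lemma}

\subsection{Hardness Assumptions}
Let $\kappa$ be a security parameter and let $2\le q\le\kappa^{c_0}$ for a fixed integer $c_0$. Let $\mathcal D$ and $\nu$ be efficiently samplable laws on $\Z_q^\kappa$ and $\Z_q$. For a uniform secret $w\in\Z_q^\kappa$, a \emph{noisy equation} is a pair $(z,\ip zw+e)$ with $z\sim\mathcal D$ and $e\sim\nu$. We say that \emph{$n$ equations are hard} if no polynomial-size circuit family distinguishes them from pairs with independent uniform right-hand sides, with advantage at least $1/2$, for infinitely many $\kappa$.
\begin{itemize}
\item \textbf{LPN} \citep{bfkl}. Here $q=2$, $\mathcal D$ is uniform, and $\nu=\mathrm{Bernoulli}(\eta)$ for some constant $\eta\in(0,1/2)$. The assumption is that $\kappa^p$ equations are hard for every $p$.
\item \textbf{LWE} \citep{regev}. Here $\mathcal D$ is uniform and $|e|/q\to0$ in probability. The assumption is that, for some such $q$ and $\nu$, $\kappa^p$ equations are hard for every $p$.
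\item \textbf{Sparse LPN} \citep{alek,dao}. Here $q$ and $\nu$ are as in LPN, and $\mathcal D$ is uniform on vectors of Hamming weight $\ell$. The assumption is that for every $p$ there is a constant $\ell$ for which $\kappa^p$ equations are hard.
\end{itemize}

\begin{definition}\label{def:eff}
A family of learners, indexed by $d$, is \emph{efficient and private} if both the learner and the evaluation of its planners take time $\mathrm{poly}(d)$ on all inputs, and it meets its privacy definition with $K,e^\epsilon\le\mathrm{poly}(d)$ and $\delta\le1/(4K)$. We use the same term for a mechanism that summarizes $n$ records in $\{0,1\}^d$, with $n$ in place of $K$ and the summary in place of the planner.
\end{definition}

\section{Main results}
We first describe the hard data and state the lower bounds. We then give the algorithm which shows that they are purely computational.

\textbf{Planted records}. Fix an integer $p\ge1$ and put $m=4p+c_0+2$. A \emph{record} is a pair $x=(z,y)$, where $z$ is in the support of $\mathcal D$ and $y\in\Z_q^{m\times\kappa}$. A \emph{query} is a pair $v=(w,\tau)\in\Z_q^\kappa\times[\kappa]^m$. Its \emph{tag} $\tau$ selects one cell from each row of $y$. Define
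\[
L_v(x)=\sum_{j=1}^m y_{j,\tau_j}-\ip zw \pmod q .
\]
Under the \emph{null law} $P_0$, $z\sim\mathcal D$ and $y$ is independent and uniform. The \emph{planted law} $P_v$ has density $g(L_v(x))$ with respect to $P_0$, where $g=q\,\nu^{*m}$ and $\nu^{*m}$ is the law of a sum of $m$ independent errors. Thus $L_v$ is uniform under $P_0$ and has law $\nu^{*m}$ under $P_v$. For large $\kappa$ there are a set $I\subseteq\Z_q$ and a constant $\omega>0$ with
\begin{equation}\label{eq:margin}
\nu^{*m}(I)\ge|I|/q+\omega .
\end{equation}
For LPN and sparse LPN, take $I=\{0\}$ and $\omega=(1-2\eta)^m/2$. For LWE, take $I=\{e:|e|\le q/8\}$ and $\omega=1/8$.

Someone who holds $v$ and a constant number of raw records can therefore tell $P_v$ from $P_0$. Our key lemma says that an efficient private summary is almost useless for this purpose.

\begin{lemma}[Key lemma]\label{lem:key}
Assume LPN, LWE, or sparse LPN with $\ell$ large enough in terms of $p$. Let $\mathcal M$ be $(\epsilon,\delta)$-DP on $n$ records, with $n,e^\epsilon\le\kappa^p$. Let its output $S$ be a randomized map from queries to $\{0,1\}$, and suppose that $\mathcal M$ and $S$ run in time $\mathrm{poly}(\kappa)$. Then, for a uniform query $v$ and all large $\kappa$,
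\[
\Adv(\mathcal M):=\Pr_{X\sim P_v^n}[S(v)=1]-\Pr_{X\sim P_0^n}[S(v)=1]\le n\delta+\frac{2m+2}{\kappa}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}, and the idea is as follows. Switch the records from null to planted one at a time. At some step $i$, the answer $S(v)$ must be correlated with a function of $L_v(x_i)$. Privacy permits this for one query. However, the first $i-1$ records can be replaced by records in which $\kappa^m$ queries are planted at once, and an efficient observer who sees just one of these queries cannot notice. The summary is then correlated with $x_i$ on average over $\kappa^m$ orthogonal tests, which privacy forbids.

\begin{theorem}[Reward-free exploration]\label{thm:rf}
Assume LPN or LWE, and fix $c>0$. For all large $d$, an efficient and private reward-free learner fails to be $d^{-c}$-accurate on linear MDPs with $A=H=2$. Under sparse LPN the same holds for a constant accuracy $\alpha>0$, which depends only on $\eta$ and the polynomials bounding $K$ and $e^\epsilon$.
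\end{theorem}

Taking $\delta=2^{-d}$ shows that no algorithm runs in time $\mathrm{poly}(d,H,A,1/\alpha,1/\epsilon,\log(1/\delta))$.

\begin{theorem}[Regret]\label{thm:regret}
Assume LPN, LWE or sparse LPN, and fix $c>0$. Consider an efficient and private billboard learner that publishes at most $U\le K/4$ planners. For all large $d$, there are a linear MDP with $A=H=2$ and a sequence of goals such that
\[
\E\,\mathrm{Regret}(K)\ge\frac{K}{d^{c}\sqrt U}.
\]
\end{theorem}

Since $K$ may be any polynomial in $d$, regret $\mathrm{poly}(d)\sqrt K$ requires $K/\mathrm{poly}(d)$ publications. Both theorems are proved in Appendix~\ref{app:rl}. At the second stage, the choice between two actions evaluates a hinge function of a record. Averaging over the position of the hinge makes the best first action depend on the frequency of the event $L_v(x)\in I$.

\begin{theorem}[Query release]\label{thm:release}
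Consider efficient and private mechanisms on $n\ge d$ records in $\{0,1\}^d$. Call one $\alpha$-accurate for a class of Boolean queries if, on every dataset, with probability at least $0.9$ its summary gives all their empirical averages to within $\alpha$. For all large $d$, such a mechanism fails to be $\alpha$-accurate for:
\begin{enumerate}
\item[(a)] parities, for any constant $\alpha<1/2$, assuming LPN at every constant noise rate;
\item[(b)] halfspaces, for $\alpha=d^{-c}$ and any fixed $c>0$, assuming LPN or LWE;
\item[(c)] marginals (conjunctions of any number of literals), for a constant $\alpha>0$ depending on $\eta$ and the polynomials bounding $n$ and $e^\epsilon$, assuming sparse LPN.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:release}. Without a time limit, $\mathrm{poly}(d,1/\alpha,1/\epsilon)$ records suffice for each class \citep{blr}.

\textbf{An inefficient private learner}. Let $\epsilon\in(0,1]$. For large absolute constants $C_1$ and then $C_2$, set
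\[
\iota=\lceil C_1\log(2dHK)\rceil,\quad J=\lceil dH\log_2(K+2)\rceil+2,\quad
\lambda=\frac{60Jd^2H\iota}{\epsilon},\quad \beta=C_2\iota^2d^{5/2}H^2\sqrt{\frac{AK}{\epsilon}} .
\]
Put $\Lambda=3\sqrt dHK$, and let $\mathcal V$ be the class of functions
\[
V(s)=\max_a\big[\ip{\phi(s,a)}{w}+\|\Gamma\phi(s,a)\|_2\big]_{[0,H]},\qquad \|w\|_2\le\Lambda,\quad\|\Gamma\|_F\le\Lambda .
\]
The learner attaches a vector $\psi_h^i$ of norm at most one to each transition. It publishes a \emph{synopsis} $\hat b_h$ of the map $V\mapsto b_h(V)=\sum_i\psi_h^iV(s_{h+1}^i)$, where the sum runs over all past users.

The synopsis is built as follows. Round each tuple $(\psi_h^i,(\phi(s^i_{h+1},a))_a)$ to a grid of mesh $1/(d\Lambda K)$ in $[-1,1]^{d(A+1)}$. Restrict $w$ and $\Gamma$ to minimal $1/K$-nets. Apply Lemma~\ref{lem:fitz} to the coordinates of $\psi V/H$, independently $\iota$ times, each with budget $\epsilon/(3JH\iota)$. Take coordinatewise medians, rescale them to sums, and clip to $[-HK,HK]$. Any other $V$ is answered at the nearest net point. With no past users, $\hat b_h=0$.

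Given published matrices $B_h$ and synopses $\hat b_h$, the routine $\mathrm{Plan}(\theta,\chi)$ sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
\[
Q_h=\Big[\ip{\phi}{\theta_h+B_h^{-1}\hat b_h(V_{h+1})}+\chi\beta\|B_h^{-\top}\phi\|_2\Big]_{[0,H]},\qquad V_h=\max_aQ_h(\cdot,a).
\]
It returns the greedy policy, with a fixed tie-breaking rule. The published planner is $\theta\mapsto\mathrm{Plan}(\theta,1)$.

\begin{algorithm}[ht]
\caption{Value iteration from a private synopsis}\label{alg}
\begin{algorithmic}[1]
\STATE Set $B_h\leftarrow\lambda I_d$ for all $h$. Leave the loop below as soon as $K$ users have been served.
\FOR{epoch $j=1,\dots,J$}
\STATE Publish $B_h$ and a new synopsis $\hat b_h$ for all $h$. Set $G\leftarrow0$ and draw $N_0\sim\Lap(12H/(\lambda\epsilon))$.
\REPEAT
\STATE The next user $k$ follows $\mathrm{Plan}(\theta^k,1)$, or $\mathrm{Plan}(0,3)$ in reward-free mode.
\STATE Set $\phi_h^k=\phi(s_h^k,a_h^k)$, $\xi_h^k=B_h^{-\top}\phi_h^k$ and $\psi_h^k=\xi_h^k/\|\xi_h^k\|_2$, with $0/0=0$.
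\STATE $G\leftarrow G+\sum_h\min\{\|\xi_h^k\|_2,2/\lambda\}$
\UNTIL{$j<J$ and $G+\Lap(24H/(\lambda\epsilon))\ge2+N_0$}
\STATE $B_h\leftarrow B_h+\sum_{k\text{ in epoch }j}\psi_h^k(\phi_h^k)^\top+E_{j,h}$, where $E_{j,h}$ has i.i.d.\ $\Lap(6dH/\epsilon)$ entries.
\ENDFOR
\STATE In reward-free mode, output the planner of the epoch in which $\mathrm{Plan}(0,3)$ had the least $V_1(s_1)$.
\end{algorithmic}
\end{algorithm}

Optimistic value iteration comes from \citet{jin}, and the use of the bonus as an exploration reward from \citet{wang}. Normalizing features by their uncertainty follows \citet{chen}. The private epoch test with noisy increments follows the bandit algorithm of \citet{zhou26}.

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Algorithm~\ref{alg} is an $(\epsilon,0)$-private billboard learner. In reward-free mode it is $(\epsilon,0)$-JDP.
\end{theorem}

\begin{theorem}\label{thm:upper}
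Algorithm~\ref{alg} publishes at most $J=O(dH\log(2K))$ times and has expected regret $\tilde O(d^{7/2}H^3\sqrt{AK/\epsilon})$. In reward-free mode it is $\alpha$-accurate with $K=\tilde O(d^7H^6A/(\epsilon\alpha^2))$. Both bounds are attained with polynomially many arithmetic operations if privacy is not required. The regret bound is also attained privately with polynomially many operations if all users share one known goal.
\end{theorem}

These theorems are proved in Appendices~\ref{app:privacy}--\ref{app:upper}.

\section{Conclusions and future works}
In linear MDPs with few actions, a learner that publishes rarely can have any two of privacy, efficiency and support for personal goals. Under standard assumptions it cannot have all three. In particular, no efficient choice of noise mechanism or summary statistic yields a private model that serves every reward.

We leave two questions open. First, Theorem~\ref{thm:regret} concerns billboard learners. It does not cover JDP learners that consult the raw data after seeing each goal, because our reduction is secure against only one revealed query. Second, the accuracy in Theorem~\ref{thm:release}(c) depends on the polynomial bounding $n$. We do not prove that marginals are hard at a single absolute accuracy.

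\appendix

\section{Key Lemma Proof}\label{app:key}
All statements about circuits refer to polynomial-size families and to sufficiently large $\kappa$. Circuits are non-uniform, so a hybrid index or a threshold may be hard-wired.

\begin{lemma}\label{lem:amp}
If $\kappa^{3t+1}$ equations are hard, then every circuit has advantage at most $\kappa^{-t}$ on $\kappa^t$ equations.
\end{lemma}
\begin{proof}
Split the equations into $\kappa^{2t+1}$ blocks of size $\kappa^t$. In each block, add $\ip z{w'}$ to the right-hand sides, using a fresh uniform $w'$. The blocks become independent instances, either all noisy or all uniform. Run a circuit of advantage greater than $\kappa^{-t}$ on each block, and compare its acceptance frequency with the midpoint of its two acceptance probabilities. By Hoeffding's inequality this test errs with probability at most $e^{-\kappa/2}$, a contradiction.
\end{proof}

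We use this with $t=p+2$, and choose $\ell$ accordingly in the sparse case.

Next we plant many queries at once. Let $W=(w_{j,b})_{j\in[m],b\in[\kappa]}$ consist of independent uniform vectors in $\Z_q^\kappa$. A record with law $R_W$ has $z\sim\mathcal D$ and
\[
y_{j,b}=\ip z{w_{j,b}}+e_{j,b}+r_j .
\]
The errors $e_{j,b}\sim\nu$ are independent, and the mask $r\in\Z_q^m$ is uniform subject to $\sum_jr_j=0$. Both are fresh for every record. For each tag $\tau$, put $v_\tau=(\sum_jw_{j,\tau_j},\tau)$. Then $L_{v_\tau}(x)=\sum_je_{j,\tau_j}$ for all $\tau$ simultaneously.

\begin{lemma}\label{lem:ind}
Let $i\le\kappa^p$. Every circuit has advantage at most $m\kappa^{-p-1}$ in distinguishing
\begin{enumerate}
\item[(i)] $(v_\tau,x_1,\dots,x_i)$, with $W$ and $\tau$ uniform and the records i.i.d.\ from $R_W$, from
\item[(ii)] $(v,x_1,\dots,x_i)$, with $v$ uniform and the records i.i.d.\ from $P_v$.
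\end{enumerate}
\end{lemma}
\begin{proof}
The tag is uniform in both cases, so fix it. Take a cell $(j,b)$ with $b\ne\tau_j$. Its secret $w_{j,b}$ enters (i) only through the values $\ip z{w_{j,b}}+e_{j,b}$, one per record. Replace these by independent uniform values. A circuit that is given the vectors $z$ and these values can generate the rest of the experiment. By Lemma~\ref{lem:amp}, the replacement changes any acceptance probability by at most $\kappa^{-p-2}$. Do this in turn for the fewer than $m\kappa$ unselected cells.

Now the unselected cells are uniform and independent of everything else. Because of the mask, the $m$ selected cells of a record are uniform subject to their sum being $\ip z{\sum_jw_{j,\tau_j}}+\sum_je_{j,\tau_j}$. So, given $W$, the records are i.i.d.\ from $P_{v_\tau}$. Since $\sum_jw_{j,\tau_j}$ is uniform, this is experiment (ii).
\end{proof}

The next lemma is unconditional. Let $\bar S(v)\in[0,1]$ be the probability that a given summary $S$ accepts $v$.

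\begin{lemma}\label{lem:trace}
Fix $W$ and all records except $x_i$. Draw $x_i\sim P_0$, and let $S$ be the output of an $(\epsilon,\delta)$-DP mechanism. Define
\[
Z(S,x)=\kappa^{-m}\sum_{\tau\in[\kappa]^m}\bar S(v_\tau)\big(g(L_{v_\tau}(x))-1\big).
\]
Then $\E Z(S,x_i)\le\delta+(e^\epsilon+1)\sqrt{q\kappa^{-m}}$.
\end{lemma}
\begin{proof}
If $\tau\ne\tau'$, then each tag selects a cell that the other does not. Under $P_0$, the variables $L_{v_\tau}(x)$ are therefore uniform and pairwise independent. Also $0\le g\le q$ and $g$ has mean one, so its variance is at most $q$. Put $Y(x)=\kappa^{-m}\sum_\tau g(L_{v_\tau}(x))$. Bounding first moments by second moments gives, for every fixed summary $S'$,
\begin{equation}\label{eq:orth}
\E_{x\sim P_0}|Z(S',x)|\le\sqrt{q\kappa^{-m}},\qquad \E_{x\sim P_0}|Y(x)-1|\le\sqrt{q\kappa^{-m}} .
\end{equation}
Since $Z\le Y$, we have $Z\le[Z]_{[0,1]}+|Y-1|$. Let $S'$ be the output when $x_i$ is replaced by a fixed record, so that $S'$ is independent of $x_i$. Apply privacy for each value of $x_i$ and average:
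\[
\E[Z(S,x_i)]_{[0,1]}\le e^\epsilon\,\E[Z(S',x_i)]_{[0,1]}+\delta .
\]
Combining this with \eqref{eq:orth} proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\mathrm{acc}_i$ be the probability that $S(v)=1$ when $v$ is uniform, the first $i$ records come from $P_v$, and the others come from $P_0$. Then $\Adv(\mathcal M)=\sum_{i=1}^n(\mathrm{acc}_i-\mathrm{acc}_{i-1})$.

Fix $i$ and define two efficient tests on input $(v,x_1,\dots,x_{i-1})$. Test $T_1$ draws $x_i\sim P_v$, and test $T_0$ draws $x_i\sim P_0$. Both then draw the later records from $P_0$, run $\mathcal M$, and output $S(v)$. In experiment (ii) of Lemma~\ref{lem:ind}, they accept with probabilities $\mathrm{acc}_i$ and $\mathrm{acc}_{i-1}$.

Now run the tests in experiment (i). Because $P_v$ has density $g(L_v)$,
\[
\E T_1-\E T_0=\E\big[\bar S(v_\tau)\big(g(L_{v_\tau}(x_i))-1\big)\big].
\]
On the right, the first $i-1$ records come from $R_W$ and all the others come from $P_0$. Hence $\tau$ is independent of $W$, the dataset and $S$, and the right side equals $\E Z(S,x_i)$. We have $\sqrt{q\kappa^{-m}}\le\kappa^{-2p-1}$ and $e^\epsilon+1\le2\kappa^p$. Lemmas~\ref{lem:ind} and~\ref{lem:trace} give
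\[
\mathrm{acc}_i-\mathrm{acc}_{i-1}\le\delta+2\kappa^{-p-1}+2m\kappa^{-p-1}.
\]
Summing over $i\le n\le\kappa^p$ completes the proof.
\end{proof}

\section{Reward-Free and Regret Lower Bound Proofs}\label{app:rl}
Given $c$, fix $0<\zeta<\min\{1/2,\,c/(3+5c_0)\}$ and put $\kappa=\lfloor d^\zeta\rfloor$. For statements with no $c$, take $c=1$. Choose $p$ so that $K,e^\epsilon\le\kappa^p$. This fixes the constants $m$, $\omega$ and $\ell$. Time $\mathrm{poly}(d)$ is the same as time $\mathrm{poly}(\kappa)$. If a theorem failed for infinitely many $d$, we could keep one such $d$ for each of infinitely many $\kappa$, so Lemma~\ref{lem:key} applies for all large $d$. Our reductions sample up to exponentially small error, which we absorb into $o(1)$ terms.

Let $D=(m+1)\kappa$. View a record as an element of $\{0,\dots,q-1\}^D$. For $v=(w,\tau)$, let $\tilde v\in\{0,\dots,q-1\}^D$ consist of $-w\bmod q$ followed by the indicator of the selected cells. The integer $t_v(x)=\ip x{\tilde v}$ is congruent to $L_v(x)$ modulo $q$. We choose an integer $M$ and rescalings $\bar x,\bar v$ such that
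\[
t_v(x)=\ip{\bar x}{\bar v}\in\{0,\dots,M\},\qquad\|\bar x\|_2^2\le D,\qquad\|\bar v\|_2\le M+1 .
\]
For LPN and LWE, take $M=Dq^2$, $\bar x=x/q$ and $\bar v=q\tilde v$. For sparse LPN, take the constant $M=\ell+m$. In that case, multiply the first $\kappa$ coordinates of $x$ by $\lfloor\sqrt{\kappa/\ell}\rfloor$ and divide those of $\tilde v$ by the same number. Then $\|\bar v\|_2^2\le4\ell+m\le(M+1)^2$. In all cases $q\kappa M^2=O(\kappa^{3+5c_0})=o(d^c)$.

The next lemma builds an arbitrary function of $t_v$ from hinges, a device familiar from hardness of learning \citep{ks}.

\begin{lemma}\label{lem:embed}
Let $F:\{0,\dots,M\}\to[-1,1]$, and let $d$ be large. For each law $P$ on records there is a $d$-dimensional linear MDP, with actions $\{0,1\}$ and $H=2$, and for each query $v$ there is a goal $\theta(v)$, such that
\[
Q_1^{*,\theta(v)}(s_1,1)-Q_1^{*,\theta(v)}(s_1,0)=\frac{\E_{x\sim P}F(t_v(x))}{8(M+1)^2}.
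\]
The features and goals are rational, efficiently computable and independent of $P$. A user's table can be generated efficiently from one draw $x\sim P$.
\end{lemma}
\begin{proof}
Set $F(-2)=F(-1)=0$ and $F''(u)=F(u+1)-2F(u)+F(u-1)$. Summing second differences gives
\[
F(t)=\sum_{u=-1}^{M-1}F''(u)\,(t-u)_+\qquad(0\le t\le M).
\]
For $-1\le u<M$, let $\rho_1(u)$ and $\rho_0(u)$ be the positive and negative parts of $F''(u)/(4(M+1))$. Since $|F''|\le4$, each becomes a probability law when its remaining mass is put on $u=M$, where the hinge vanishes.

The states are $s_1$ and the pairs $(x,u)$. Action $a$ at $s_1$ leads to $(x,u)\sim P\otimes\rho_a$, and every other state leads to $s_1$. Let $C=\lceil\sqrt{D+2}\rceil$, so that $d\ge C^2+2$ for large $d$. Padding with zeros, define
\begin{align*}
\phi(s_1,a)&=(1-a,\,a,\,0,\,0,\,\mathbf 0), &
\phi((x,u),a)&=\tfrac1C\big(0,\,0,\,1,\,\tfrac{au}{M+1},\,a\bar x\big),\\
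\mu_h&=(P\otimes\rho_0,\,P\otimes\rho_1,\,C\delta_{s_1},\,0,\,\mathbf 0), &
\theta_2(v)&=\tfrac C2\big(0,\,0,\,1,\,-1,\,\tfrac{\bar v}{M+1}\big),
\end{align*}
and $\theta_1(v)=0$. These reproduce the transitions. They satisfy $\|\phi\|_2\le1$, $\|\theta_2\|_2^2\le3C^2/4\le d$ and $\|\int Vd\mu_h\|_2^2\le(2+C^2)\sup|V|^2$. The second-stage reward is zero at $s_1$, and at $(x,u)$ it is
\[
\frac12+\frac{a\,(t_v(x)-u)}{2(M+1)}\in[0,1].
\]
Thus $V_2^*(x,u)=\frac12+\frac{(t_v(x)-u)_+}{2(M+1)}$. Integrating against $P\otimes(\rho_1-\rho_0)$ gives the formula. To generate a table, draw $u_a\sim\rho_a$ and let action $a$ lead to $(x,u_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rf}]
Apply Lemma~\ref{lem:embed} with $F(t)=\one[t\bmod q\in I]-|I|/q-\omega/2$. By \eqref{eq:margin}, the optimal first action for $\theta(v)$ is $1$ under $P_v$ and $0$ under $P_0$. In both cases the other action loses at least $\Delta=\omega/(16(M+1)^2)$.

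Suppose the learner is $\alpha$-accurate with $\alpha\le\Delta/10$. Let $\mathcal M$ turn $K$ records into users, run the learner and output its planner $\Pi$. Let $S(v)$ be the first action of $\Pi(\theta(v))$. One record affects one user, so $\mathcal M$ is $(\epsilon,\delta)$-DP.

An $\alpha$-optimal policy takes the wrong first action with probability at most $1/10$. Hence $S(v)$ is correct with probability at least $0.81$ under either law, and $\Adv(\mathcal M)\ge0.62$. Lemma~\ref{lem:key} gives $\Adv(\mathcal M)\le1/4+o(1)$, a contradiction. Finally, $d^{-c}\le\Delta/10$ for large $d$, and $\Delta$ is a constant under sparse LPN.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $R=4U$ and $\gamma=1/(q\kappa\lceil\sqrt R\rceil)$. Draw independent uniform queries $v_1,\dots,v_R$ and bits $\sigma_1,\dots,\sigma_R\in\{0,1\}$. Put $G_r=g(L_{v_r})-1$. Then $|G_r|\le q$, and $G_r$ has mean zero under $P_0$. We will plant the queries with $\sigma_r=1$, each at strength $\gamma$.

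\emph{Step 1: limited independence.} Fix an even constant $N\ge p+c_0+2$. Call the tags \emph{spread} if every set of at most $N$ of them has a member that selects a cell selected by no other member. In that case any $N$ of the $L_{v_r}$ are independent and uniform under $P_0$, as one sees by removing such members one at a time (cf.\ \citealp{siegel}).

A set of $n'\ge2$ tags can fail only if it uses at most $n'/2$ cells in every row. For one row this has probability at most $N^N\kappa^{-n'/2}$. The tags therefore fail to be spread with probability at most
\[
\sum_{n'=2}^N R^{n'}N^{Nm}\kappa^{-mn'/2}=o(1),
\]
because $R\le\kappa^p$ and $m>2p$.

\emph{Step 2: the law of the records.} Suppose the tags are spread. Let $f=\gamma'\sum_{r\in\mathcal R}\sigma_rG_r$, where $\mathcal R\subseteq[R]$ and $0\le\gamma'\le2\gamma$. Under $P_0$, $f$ has mean zero, and its $N$th moment is that of a sum of independent variables. So $\E f^N=O((\gamma q\sqrt R)^N)=O(\kappa^{-N})$. Clipping $1+f$ to $[0,2]$ changes it by at most $f^N$ pointwise. Hence the normalization of $[1+f]_{[0,2]}$ is a density within $O(\kappa^{-N})$ of $1+f$ in $L_1(P_0)$.

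Let $P$ be the law obtained in this way from $f=\gamma\sum_r\sigma_rG_r$. Let $P^{-r}$ be the law obtained from $f=\frac{\gamma}{1-\gamma}\sum_{r'\ne r}\sigma_{r'}G_{r'}$. Write $P^{r}$ for $P_{v_r}$ if $\sigma_r=1$, and for $P_0$ otherwise. Its density is $1+\sigma_rG_r$. Comparing densities gives
\begin{equation}\label{eq:mix}
\big\|P-\gamma P^{r}-(1-\gamma)P^{-r}\big\|_1=O(\kappa^{-N}).
\end{equation}
Rejection sampling, stopped after $2\kappa$ trials, generates $P^{-r}$ up to exponentially small error without using $v_r$ or $\sigma_r$. If the tags are not spread, set $P=P_0$.

\emph{Step 3: the instance.} Apply Lemma~\ref{lem:embed} to $P$ with $F(t)=\one[t\bmod q\in I]-|I|/q-\gamma\omega/2$. Split the episodes into $R$ consecutive segments of length $\lfloor K/R\rfloor$. Users in segment $r$ have goal $\theta(v_r)$, and any remaining users have goal zero. For spread tags, pairwise independence gives
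\[
\E_PF(t_{v_r})=\gamma\sigma_r\big(\nu^{*m}(I)-|I|/q\big)-\gamma\omega/2+O(\kappa^{-N}).
\]
Since $\kappa^{-N}=o(\gamma)$, the optimal first action in segment $r$ is $\sigma_r$. The other action loses at least $\Delta=\gamma\omega/(32(M+1)^2)$.

\emph{Step 4: the planner is unprepared for a new goal.} Consider the planner on display when segment $r$ begins. Let $\mathrm{err}_r$ be the probability that it plays $1-\sigma_r$ first on the goal $\theta(v_r)$.

Define a mechanism $\mathcal M_r$ on $K$ records as follows. It draws $(v_{r'},\sigma_{r'})_{r'\ne r}$ itself. For each user $k$ before segment $r$, it uses input record $k$ with probability $\gamma$, and otherwise runs the sampler for $P^{-r}$. It knows the goals of these users, so it can run the learner on them. It outputs the resulting planner, and $S(v)$ is that planner's first action on $\theta(v)$. This mechanism is efficient and $(\epsilon,\delta)$-DP.

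When its input is i.i.d.\ from $P^{r}$, this simulation is within $o(1)$ of the real experiment in total variation. This follows from Step 1, \eqref{eq:mix} and $K\kappa^{-N}=o(1)$. By Lemma~\ref{lem:key}, uniformly in $r$,
\[
\E\,\mathrm{err}_r\ge\frac{1-\Adv(\mathcal M_r)}2-o(1)\ge\frac38-o(1).
\]

\emph{Step 5: counting.} The planner changes inside at most $U$ segments. For spread tags, every other segment contributes regret at least $\Delta\lfloor K/R\rfloor\,\mathrm{err}_r$. Therefore
\[
\E\,\mathrm{Regret}(K)\ge\Delta\lfloor K/R\rfloor\Big(\big(\tfrac38-o(1)\big)R-U\Big)\ge\big(\tfrac1{16}-o(1)\big)\Delta K .
\]
Since $1/\Delta=O(q\kappa M^2\sqrt U)=o(d^c\sqrt U)$, some fixed choice of the $v_r$ and $\sigma_r$ attains the stated bound.
\end{proof}

\section{Query Release Proof}\label{app:release}
\begin{proof}[Proof of Theorem~\ref{thm:release}]
Choose parameters as in Appendix~\ref{app:rl}, with $n$ in place of $K$. Each encoding below uses $o(d)$ bits and is padded with zeros. By Lemma~\ref{lem:key}, every efficient test based on the summary has advantage at most $1/4+o(1)$. Let $\hat f$ be the fraction of records with $L_v(x)\in I$. Since $n\ge d$, this fraction is within $o(1)$ of its mean with probability $1-o(1)$.

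(a) Here $\hat f$ is the answer to a parity query. The value of $m$ does not depend on $\eta$, so we may choose $\eta$ with $\omega>\alpha$. The first test accepts if the reported value of $\hat f$ exceeds $1/2$. The second test flips the first row of $y$ in every record, runs the mechanism, and accepts if the reported value is at most $1/2$. Under $P_v$, each test accepts with probability at least $0.9-o(1)$. The flip preserves $P_0$, so under $P_0$ their acceptance probabilities sum to one. Their advantages thus sum to at least $0.8-o(1)$, a contradiction.

For the other two parts it suffices to recover $\hat f$ to within $\omega/3$. Comparing the estimate with $|I|/q+\omega/2$ then has advantage at least $0.8-o(1)$.

(b) Write the entries of a record in binary. Then each $\one[t_v(x)\ge u]$ is a halfspace. The function $\one[t_v(x)\bmod q\in I]$ is a constant plus a combination of $M$ such halfspaces, with coefficients in $\{-1,0,1\}$. The error is at most $Md^{-c}=o(1)$.

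(c) Encode the positions $i_1<\dots<i_\ell$ of the ones of $z$ by $\ell$ indicator vectors of length $\kappa$, and append $y$. The condition $w_{i_a}=b$ says that the $a$th indicator vector vanishes at every $i$ with $w_i\ne b$. This is a conjunction of literals. Thus each assignment to the $\ell+m$ bits $(w_{i_a})_a$ and $(y_{j,\tau_j})_j$ defines a marginal. The event $L_v(x)=0$ is the disjoint union of those with even parity. So $\alpha=2^{-\ell-m}\omega/3$ suffices.
\end{proof}

\section{Privacy Proof}\label{app:privacy}
\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The matrices $B_h$ are invertible almost surely. Fix a transcript of epoch endpoints, matrices and synopses. Given this transcript, a user's trajectory and her vectors $\xi_h^k,\psi_h^k$ depend only on her own table and goal. The density of the transcript is a product of factors: one for each stopping test, one for each matrix update and one for each synopsis.

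Replace user $k$. Among the first two kinds of factors, only those of the epoch containing $k$ change. The statistic $G$ has sensitivity $2H/\lambda$. The entries of $\psi\phi^\top$ have absolute sum at most $d$, so the $H$ matrix increments have joint $\ell_1$-sensitivity $2dH$. By Lemma~\ref{lem:basic}, each of these two factors changes by a ratio of at most $e^{\epsilon/3}$. There are at most $JH$ synopsis factors, and each changes by at most $e^{\epsilon/(3JH)}$.

The transcript is therefore $(\epsilon,0)$-DP. The final planner and the other users' actions are functions of the transcript and of unchanged data.
\end{proof}

\section{Switching Cost Proof}
Let $\mathcal E_1$ be the event that every Laplace variable has magnitude at most $\iota$ times its scale. For $C_1$ large, $\Pr[\mathcal E_1]\ge1-1/K$.

\begin{lemma}\label{lem:switch}
On $\mathcal E_1$, every published matrix has $\sigma_{\min}(B_h)\ge\lambda/2$, and $\sum_{k,h}\|\xi_h^k\|_2\le3J$.
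\end{lemma}
\begin{proof}
On $\mathcal E_1$ we have $\|E_{j,h}\|_2\le6d^2H\iota/\epsilon=\lambda/(10J)$. Since $\phi_h^k=B_h^\top\xi_h^k$, an update has the form
\[
B_h'=(I_d+\Sigma_h)B_h+E_{j,h},\qquad\Sigma_h=\sum_{k\text{ in epoch }j}\|\xi_h^k\|_2\,\psi_h^k(\psi_h^k)^\top\succeq0 .
\]
Each update thus lowers $\sigma_{\min}$ by at most $\lambda/(10J)$, which proves the first claim. It follows that $\|\xi_h^k\|_2\le2/\lambda$, so $G=\sum_h\operatorname{tr}\Sigma_h$.

The noise in a stopping test is at most $36H\iota/(\lambda\epsilon)\le1/2$. One user adds at most $2H/\lambda\le1/2$ to $G$. Hence $G\le3$ throughout every epoch $j<J$, and $G\ge3/2$ at every update. Using $J\ge dH$, each update satisfies
\[
\prod_h\frac{|\det B_h'|}{|\det B_h|}\ge\Big(1-\frac1{5J}\Big)^{dH}\prod_h(1+\operatorname{tr}\Sigma_h)\ge\frac45(1+G)\ge2 .
\]
We always have $\|B_h\|_2\le2\lambda+K\le\lambda(K+2)$. There are therefore at most $dH\log_2(K+2)\le J-2$ updates, and epoch $J$ is never reached. Summing $G\le3$ over epochs proves the second claim.
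\end{proof}

\section{Upper Confidence Bound and Regret Proofs}\label{app:upper}
We may assume $\beta\le HK$. Otherwise the regret bound is trivial, and the value of $K$ chosen in reward-free mode satisfies this inequality. It implies $\sqrt{\epsilon K}\ge dH$.

Call a publication \emph{valid} if $\sigma_{\min}(B_h)\ge\lambda/2$ and, for all $h$, all $V\in\mathcal V$ and all state-action pairs,
\begin{equation}\label{eq:valid}
\big|\ip{\phi}{B_h^{-1}\hat b_h(V)}-\PP_hV\big|\le\mathsf b_h:=\beta\|B_h^{-\top}\phi\|_2 .
\end{equation}

\begin{lemma}\label{lem:conf}
With probability at least $1-3/K$, the event $\mathcal E_1$ holds and all publications are valid.
\end{lemma}
\begin{proof}
Let $w_V=\int Vd\mu_h$, so that $\PP_hV=\ip\phi{w_V}$ and $\|w_V\|_2\le H\sqrt d$. With sums over past users and epochs,
\[
\hat b_h(V)-B_hw_V=\big(\hat b_h(V)-b_h(V)\big)+\sum_i\psi_h^i\big(V(s^i_{h+1})-\ip{\phi_h^i}{w_V}\big)-\Big(\lambda I_d+\sum_jE_{j,h}\Big)w_V .
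\]
The functions in $\mathcal V$ are $1$-Lipschitz in each of $w$ and $\Gamma$, and $2\Lambda$-Lipschitz in the features. Passing to the nets and the grid therefore changes each coordinate of the first two terms by $O(1)$.

For the first term, we have $\log|\mathcal Y|=O(dA\iota)$ and $\log|\mathcal Q|=O(d^2\iota)$ in Lemma~\ref{lem:fitz}. By Markov's inequality, each run has error at most four times its expected-error bound with probability at least $3/4$. The median then fails with probability at most $e^{-\iota/8}$. So, with probability at least $1-1/K$, the first term always has norm
\[
O\Big(\sqrt d\,H\sqrt{K\cdot dA\iota\cdot d^2\iota\cdot JH\iota/\epsilon}\Big)=O\big(\iota^2d^{5/2}H^2\sqrt{AK/\epsilon}\big).
\]

In the second term, $\psi_h^i$ is determined before $s^i_{h+1}$ is drawn. Apply the Azuma--Hoeffding inequality, with a union bound over coordinates, stages, times and net points. With probability at least $1-1/K$, this term always has norm $O(d^{3/2}H\sqrt{K\iota})$.

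On $\mathcal E_1$, the third term has norm at most $2\lambda H\sqrt d=O(\iota^2d^{7/2}H^3/\epsilon)$. Because $\sqrt{\epsilon K}\ge dH$, this is at most of the order of the first bound. Hence $\|\hat b_h(V)-B_hw_V\|_2\le\beta$ for $C_2$ large, and Cauchy--Schwarz gives \eqref{eq:valid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a valid publication and $\chi\in\{1,3\}$. We have $\|B_h^{-1}\|_2\le1$, $\|\hat b_h\|_2\le\sqrt dHK$ and $\beta\le HK$. Every value function computed by $\mathrm{Plan}(\theta,\chi)$ therefore lies in $\mathcal V$. By \eqref{eq:valid},
\begin{equation}\label{eq:sandwich}
\min\{H,\,r_h+\PP_hV_{h+1}+(\chi-1)\mathsf b_h\}\le Q_h\le\min\{H,\,r_h+\PP_hV_{h+1}+(\chi+1)\mathsf b_h\}.
\end{equation}
For $\chi=1$, backward induction gives $V_h\ge V_h^{*,\theta}$. Let $\pi$ be the greedy policy and put $D_h=V_h-V_h^{\pi,\theta}$. Then $D_1(s_1)$ bounds the suboptimality of $\pi$, and
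\begin{equation}\label{eq:rec}
0\le D_h(s)\le\min\{H,\,2\mathsf b_h+\PP_hD_{h+1}\}(s,\pi_h(s)).
\end{equation}
Let $V_h^e$ be the values of $\mathrm{Plan}(0,3)$. By \eqref{eq:rec}, the left side of \eqref{eq:sandwich} and induction, $D_h\le V_h^e$ for every goal.

For episode $k$, let $\mathrm{gap}_k$ be $D_1(s_1)$ for the goal $\theta^k$, or $V_1^e(s_1)$ in reward-free mode. Set it to zero if the current publication is not valid. Validity is determined before the episode starts. Unrolling \eqref{eq:rec}, or the right side of \eqref{eq:sandwich}, along the policy that is played gives
\[
\mathrm{gap}_k\le\E\Big[\sum_h\min\{H,4\beta\|\xi_h^k\|_2\}\Bigm|\text{past}\Big].
\]
Lemmas~\ref{lem:switch} and~\ref{lem:conf} now give $\sum_k\E\,\mathrm{gap}_k\le12\beta J+3H^2$. Invalid publications add at most $3H$ to the expected regret. The expected regret is thus $O(\beta J)=\tilde O(d^{7/2}H^3\sqrt{AK/\epsilon})$.

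In reward-free mode, suppose all publications are valid. Then the output planner has suboptimality at most $\min_k\mathrm{gap}_k$ for every goal. By Markov's inequality, it is $20(12\beta J+3H^2)/K$-optimal for all goals with probability at least $0.95-3/K$. Solving for $K\ge60$ gives the stated sample bound.

Only the synopsis is expensive to compute. Without privacy, publish the records themselves and take $\hat b_h=b_h$. With one known goal, each epoch needs only the $H$ vectors $b_h(V_{h+1})$, each of $\ell_1$-sensitivity $2H\sqrt d$. Release them in the order $h=H,\dots,1$ with $\Lap(6JH^2\sqrt d/\epsilon)$ noise, clipped as before. Each release is $(\epsilon/(3JH),0)$-DP, and on $\mathcal E_1$ its error is at most $\lambda H$ in norm. In both variants \eqref{eq:valid} holds for the value functions that are used, so the proof above is unchanged.
\end{proof}

\end{document}
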